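\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tC}{\underline{C}}
\newcommand{\tX}{\underline{X}}
\newcommand{\tW}{\underline{W}}
\newcommand{\hX}{\hat{\underline{X}}}

\title{Global Optimality in Separable Dictionary Learning\\ by an Averaging Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable dictionary learning represents matrix-valued signals with one dictionary for each of their two dimensions. Fitting both dictionaries and the coefficients is a non-convex problem. Nevertheless, Schwab, Haeffele, Vidal and Charon proved that a local minimum is global whenever one atom of each dictionary vanishes together with its coefficients. Their proof computes the subdifferential of an induced convex regularizer by Fenchel duality, and then verifies two optimality conditions by two different perturbations. In this work, we prove the full theorem by a single averaging argument. We use the vanishing atoms to move toward each rescaled rank-1 term of an arbitrary competing factorization. The slopes of these moves are non-negative, and their mean is at most the objective value of the competitor minus that of the local minimum. The only fact needed from convex analysis is that a convex function lies above its tangent planes. The known certificates of global optimality follow as corollaries.
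\end{abstract}

\section{Introduction}
Many methods in signal processing approximate a signal $y\in\R^N$ by a combination $Dw$ of a few columns, or atoms, of a dictionary $D\in\R^{N\times r}$. When $D$ is given, a sparse vector $w$ can be found by convex optimization. Convexity is lost when the dictionary must also be estimated.

\subsection{Dictionary learning}
With training signals stored as the columns of $Y$, dictionary learning seeks a factorization $Y\approx DW$ in which $W$ is sparse. Algorithms such as KSVD \cite{KSVD} improve the factors in turn. It is therefore natural to ask when a factorization that cannot be improved locally is the best one overall.

\subsection{Separable dictionary learning}
For matrix-valued signals $S_1,\dots,S_T\in\R^{G\times V}$, such as spatial-angular signals in diffusion MRI, the separable model is $S_t\approx\Gamma C_t\Psi^\top$. The dictionaries $\Gamma\in\R^{G\times r_1}$ and $\Psi\in\R^{V\times r_2}$ are shared by all signals. The work of \cite{Hawe} learns them by optimization on manifolds, while \cite{Shakeri,Ghassemi} study their local identifiability.

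Global guarantees were obtained by Schwab, Haeffele, Vidal and Charon \cite{SHVC}. Their main result, Theorem 3.4, concerns a local minimum at which one atom of each dictionary and all the associated coefficients are zero. It states that such a point is a global minimum, that its product solves a convex relaxation, and that it is a cheapest factorization of that product. The proof shows that an induced regularizer is convex (Proposition 3.3), computes its conjugate and subdifferential (Lemma 3.5), and deduces a certificate consisting of two conditions (Corollary 3.6). Each condition is then checked by its own perturbation.

\subsection{Paper contributions}
Our contribution is a proof of this theorem, with all three conclusions, that needs none of those intermediate results. We compare the local minimum directly with a competitor: we evaluate the objective along a curve, differentiate, and average over the competitor's terms. The proof uses no duality, no optimality certificate, and no property of the induced regularizer beyond its definition.

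In Section~\ref{sec:background}, we review the earlier proofs and the ideas that we borrow. Section~\ref{sec:tensor} states and proves the theorem, and then derives the certificate from it. In Section~\ref{sec:separable}, we specialize to separable dictionary learning. Appendix~A gives three examples concerning the hypotheses, none of which is needed for the proofs.

\section{Background}
\label{sec:background}

\subsection{Global optimality through certificates}
Following Burer and Monteiro \cite{BM}, Bach, Mairal and Ponce \cite[Section 4.3]{BMP} showed that rank-deficient local minima of $U\mapsto H(UU^\top)$ are global for twice differentiable convex $H$ with compact level sets. They obtain a complementarity equation from stationarity, and a dual feasibility inequality by perturbing a zero column. Haeffele and Vidal \cite{HV15,HV20} developed this scheme for positively homogeneous factorizations, where the two conditions describe the subdifferential of an induced regularizer. The proof in \cite{SHVC} adapts theirs to the separable model, and the later bounds of \cite{THAV} also rest on the induced regularizer and its polar.

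All proofs of the theorem and its matrix analogue that are known to us pass through these two conditions. From them we keep the observation that homogeneity lets one rescale a factorization, or insert a small term in an empty position, at a cost that is exactly linear.

\subsection{Conditional gradient steps and averaging}
Our curve is a conditional gradient step $x\mapsto(1-\epsilon)x+\epsilon d$, as introduced by Frank and Wolfe \cite{FW}. It is standard that the slope of the best such step bounds the optimality gap \cite{Jaggi}. The closest version is that of Yu, Zhang and Schuurmans \cite{YZS}, who interpolate the regularizer linearly along the step and interleave such steps with local optimization of matrix factors. Averaging over the terms of a target, in place of identifying the best direction, is the device used for greedy approximation by Jones \cite{Jones} and Barron \cite{Barron}. What we add is the observation that these classical ideas prove the theorem of \cite{SHVC} directly.

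\section{Global optimality for tensor factorization}
\label{sec:tensor}

\subsection{Problem and notation}
A \emph{factorization of size} $(r_1,r_2)$ is a triple $z=(\Gamma,\Psi,\tC)$ with $\Gamma\in\R^{G\times r_1}$, $\Psi\in\R^{V\times r_2}$ and $\tC\in\R^{r_1\times r_2\times T}$. Its \emph{components} are the $r_1r_2$ triples
\[
z_{p,q}=(\Gamma_p,\Psi_q,C_{p,q})\in\R^G\times\R^V\times\R^T,
\]
where $\Gamma_p$ and $\Psi_q$ are columns and $C_{p,q}=(c_{p,q,t})_{t=1}^T$. Write $\phi(\gamma,\psi,c)=\gamma\otimes\psi\otimes c$. Both definitions below are those of \cite{SHVC}.

\begin{definition}
\label{def:theta}
A \textbf{rank-1 regularizer} is a map $\theta:\R^G\times\R^V\times\R^T\to[0,\infty]$ such that:
\begin{enumerate}
\item $\theta(\alpha a)=\alpha^3\theta(a)$ for all $a$ and all $\alpha\ge0$, where $0\cdot\infty=0$;
\item $\theta(a)=0$ exactly when $\phi(a)=0$;
\item $\theta(a_m)\to\infty$ whenever $\|\phi(a_m)\|\to\infty$.
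\end{enumerate}
\end{definition}

The product and the cost of a factorization are
\begin{equation}
\label{eq:sums}
\Phi(z)=\tC\times_1\Gamma\times_2\Psi=\sum_{p,q}\phi(z_{p,q}),
\qquad
\Theta(z)=\sum_{p,q}\theta(z_{p,q}),
\end{equation}
so the $t$-th slice of $\Phi(z)$ is $\Gamma C_t\Psi^\top$. The data are fixed, and we absorb them into the loss $\ell:\R^{G\times V\times T}\to\R$. For $\lambda>0$, the objective is
\begin{equation}
f(z)=\ell(\Phi(z))+\lambda\Theta(z).
\end{equation}
Local minimality refers to factorizations of one fixed size. As usual for extended-valued functions, a local minimum is understood to have finite value (see Appendix~A).

\begin{definition}
The \textbf{tensor factorization regularizer} is
\[
\Omega_\theta(\tX)=\inf\{\Theta(z):\ \Phi(z)=\tX\},
\]
where $z$ ranges over factorizations of all sizes. A factorization attaining this infimum is called \textbf{optimal}.
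\end{definition}

The relaxed objective is then
\begin{equation}
\label{eq:F}
F(\tX)=\ell(\tX)+\lambda\Omega_\theta(\tX)=\inf\{f(z):\ \Phi(z)=\tX\}.
\end{equation}

\subsection{The global optimality criterion}

\begin{theorem}[{\cite[Theorem 3.4]{SHVC}}]
\label{thm:main}
Let $\ell$ be convex and differentiable, let $\theta$ be a rank-1 regularizer, and let $\lambda>0$. Let $\tilde z=(\tilde\Gamma,\tilde\Psi,\tilde{\tC})$ be a local minimum of $f$ of size $(r_1,r_2)$. Suppose that, for some $(i,j)$,
\begin{equation}
\label{eq:zero}
\tilde\Gamma_i=0,\qquad \tilde\Psi_j=0,\qquad
\tilde C_{p,q}=0\ \text{ whenever } p=i \text{ or } q=j.
\end{equation}
Then $f(\tilde z)\le f(z)$ for every factorization $z$ of every size. Furthermore, $\hX=\Phi(\tilde z)$ minimizes $F$, and $\tilde z$ is an optimal factorization of $\hX$.
\end{theorem}

\begin{proof}
Fix a factorization $z$, which we may assume has finite cost, and list its components as $a_1,\dots,a_n$. For $1\le k\le n$ and $0\le\epsilon<1$, define $z^k(\epsilon)$ as follows: multiply $\tilde z$ by $(1-\epsilon)^{1/3}$, and then replace its $(i,j)$ component, which is zero, by $(n\epsilon)^{1/3}a_k$. This is a continuous curve of factorizations of size $(r_1,r_2)$ that starts at $\tilde z$.

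The other components with $p=i$ or $q=j$ keep a zero coefficient vector, so they contribute nothing to $\Phi$ or $\Theta$. All remaining components are simply rescaled. Since $\phi$ and $\theta$ are homogeneous of degree 3,
\[
f(z^k(\epsilon))=\ell\big((1-\epsilon)\hX+\epsilon\, n\phi(a_k)\big)
+\lambda\big((1-\epsilon)\Theta(\tilde z)+\epsilon\, n\theta(a_k)\big).
\]
By local minimality, the right derivative at $\epsilon=0$ is non-negative:
\[
0\le\big\langle\nabla\ell(\hX),\,n\phi(a_k)-\hX\big\rangle
+\lambda\big(n\theta(a_k)-\Theta(\tilde z)\big).
\]
Averaging over $k$ with \eqref{eq:sums}, and then using the convexity of $\ell$, we obtain
\begin{equation}
\label{eq:main}
0\le\big\langle\nabla\ell(\hX),\,\Phi(z)-\hX\big\rangle
+\lambda\big(\Theta(z)-\Theta(\tilde z)\big)\le f(z)-f(\tilde z).
\end{equation}
This is the first claim. By \eqref{eq:F}, it gives $F(\hX)\le f(\tilde z)\le F(\tX)$ for every $\tX$, so $\hX$ minimizes $F$. Taking $\tX=\hX$ gives $f(\tilde z)=F(\hX)$, that is, $\Theta(\tilde z)=\Omega_\theta(\hX)$.
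\end{proof}

Of the three conditions in Definition~\ref{def:theta}, the proof uses only homogeneity and the identity $\theta(\gamma,\psi,0)=0$. It also does not need the assumption of \cite{SHVC} that the loss is a sum over slices.

The certificate on which the earlier proof rests \cite[Corollary 3.7]{SHVC} can now be read off from \eqref{eq:main}.

\begin{corollary}
\label{cor:cert}
Let $\ell$, $\theta$ and $\lambda$ be as in Theorem~\ref{thm:main}. Let $\tilde z$ be any factorization of finite cost, and set $\hX=\Phi(\tilde z)$ and $\tW=-\nabla\ell(\hX)/\lambda$. Then $\tilde z$ minimizes $f$ over all sizes if and only if
\begin{enumerate}
\item $\langle\tW,\hX\rangle=\Theta(\tilde z)$, and
\item $\langle\tW,\phi(a)\rangle\le\theta(a)$ for every triple $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $h(z)=\Theta(z)-\langle\tW,\Phi(z)\rangle$. By \eqref{eq:sums}, the two conditions say that $h(\tilde z)=0$ and that $h\ge0$ on all factorizations. The middle expression in \eqref{eq:main} equals $\lambda(h(z)-h(\tilde z))$, and the second inequality there uses only the convexity of $\ell$. Hence the conditions are sufficient.

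Conversely, suppose that $\tilde z$ is a minimum over all sizes. Appending a zero atom to each dictionary, with zero coefficients, changes neither $\Phi$ nor $\Theta$ and produces a local minimum satisfying \eqref{eq:zero}. Thus \eqref{eq:main} gives $h(z)\ge h(\tilde z)$ for all $z$. The choices $z=0$ and $z=2\tilde z$ give $0\ge h(\tilde z)$ and $8h(\tilde z)\ge h(\tilde z)$. Therefore $h(\tilde z)=0$ and $h\ge0$.
\end{proof}

\section{Global optimality for separable dictionary learning}
\label{sec:separable}
The dictionary learning algorithm of \cite{SHVC} uses the regularizer
\begin{equation}
\label{eq:norms}
\theta(\gamma,\psi,c)=\|\gamma\|_2\|\psi\|_2\|c\|_1.
\end{equation}
For completeness, we recover its stopping test \cite[Corollary 4.1]{SHVC}, using the same singular value computation as there. We write $W_t$ for the $t$-th slice of $\tW$ and $\sigma_{\max}$ for the largest singular value.

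\begin{corollary}
In the setting of Corollary~\ref{cor:cert}, let $\theta$ be given by \eqref{eq:norms}. Then $\tilde z$ minimizes $f$ over all sizes if and only if
\begin{enumerate}
\item $\sum_t\tilde c_{p,q,t}\,\tilde\Gamma_p^\top W_t\tilde\Psi_q=\|\tilde\Gamma_p\|_2\|\tilde\Psi_q\|_2\|\tilde C_{p,q}\|_1$ for all $(p,q)$, and
\item $\sigma_{\max}(W_t)\le1$ for all $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
The second condition of Corollary~\ref{cor:cert} reads $\sum_tc_t\gamma^\top W_t\psi\le\|\gamma\|_2\|\psi\|_2\|c\|_1$. Taking $c$ to be a coordinate vector shows that it implies the singular value bounds, and the triangle inequality gives the converse. Under this condition, the numbers $\theta(\tilde z_{p,q})-\langle\tW,\phi(\tilde z_{p,q})\rangle$ are non-negative. The first condition of Corollary~\ref{cor:cert} says that their sum is zero, which holds exactly when each of them is zero.
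\end{proof}

\section{Conclusion}
We have proved the global optimality theorem of \cite{SHVC} with one differentiation and one average. A vanishing pair of atoms allows a move toward any single rank-1 term, and every competitor is a mean of such terms, both in its product and in its cost. The statements about the convex relaxation and the optimality certificates then follow from the resulting inequality.

\section*{Appendix A}

\paragraph{Local minima must have finite value.}
This convention is implicit in \cite{SHVC}, whose proof subtracts the value at the local minimum, and the statement requires it. Take $G=V=T=1$, and let $\theta(\gamma,\psi,c)$ equal $\gamma\psi c$ when this product is non-negative and $\infty$ otherwise. Let $\Gamma=\Psi=(1,0)$, with $C_{1,1}=-1$ as the only non-zero coefficient. This point satisfies \eqref{eq:zero} and $f$ is identically $\infty$ near it, whereas $f(0)$ is finite.

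\paragraph{Differentiability cannot be dropped.}
The averaging step uses the linearity of the directional derivative of $\ell$. Take $G=V=2$, $T=1$, $\lambda=1$, the regularizer \eqref{eq:norms}, and the convex loss $\ell(X)=3\sigma_{\max}(X-I)$. Every factorization $z$ of size $(1,1)$ has a singular product, so $f(z)\ge3=f(0)$. The zero factorization of this size is therefore a local minimum satisfying \eqref{eq:zero}. However, $\Gamma=\Psi=C_1=I$ gives $F(I)\le2<3=F(0)$.

\paragraph{Optimal factorizations need not exist for every tensor.}
Take $G=V=T=1$ and the continuous rank-1 regularizer
\[
\theta(\gamma,\psi,c)=|\gamma\psi c|\left(1+\frac{|\gamma|}{|\gamma|+|\psi|+|c|}\right),
\qquad \theta(0,0,0)=0.
\]
Every factorization of $x\ne0$ costs strictly more than $|x|$, while the cost of $(\delta,1/\delta,x)$ tends to $|x|$ as $\delta\to0$. Hence the infimum $\Omega_\theta(x)=|x|$ is not attained, and the attainment claim in \cite[Proposition 3.3(5)]{SHVC} needs a further hypothesis. That claim is used in \cite{SHVC} to show that the certificate is necessary. The proof of Corollary~\ref{cor:cert} shows that necessity holds without it.

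\end{document}
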